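\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf 1}

\title{Verifying Priority Claims for the Final Matching:\\
Global Bounds in School Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schools rank applicants by eligibility claims that are costly to check. In the ordered-tier model of Bansal, Ertemel, Kumar, and Pham (2026), where a failed claim drops to baseline priority, the known optimality result covers one school decision, valid claims, and procedures that check only pivotal claims. We bound the number of checks in the whole market, for every pattern of false claims, against every procedure that always returns the fully verified deferred-acceptance matching. Checks have unit cost, and no claim is verified in advance. Let $q$ be the smallest capacity and $f$ the number of false claims. For each integer $\lambda\ge2$, a polynomial-time procedure that does not know $f$ uses at most $(1+1/q)\bigl(\lambda/(\lambda-1)+2\lambda f\bigr)$ times the hindsight minimum. When all claims are valid, we give a formula for that minimum, and a single batch of checks comes within a factor $1+1/q$ of it. Reproducing the deferred-acceptance path can instead lose a factor linear in the number of schools. Linear dependence on $f$ is unavoidable in the worst case, already with two one-seat schools. The factor $1+1/q$ is best possible in deterministic polynomial time if the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$.
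\end{abstract}

\section{Introduction}

An admissions authority that grants priority for residence, siblings, or income must decide which supporting documents to inspect. It has promised the assignment that student-proposing deferred acceptance (DA) produces under verified priorities, and every inspection takes staff time. How many inspections does this promise require, and can the authority approach that number without knowing which claims are false?

\citet{BEKP}, henceforth BEKP, address this problem one school decision at a time. In their model a valid claim raises a student to her claimed tier, and an invalid claim leaves her at baseline priority. They characterize the claims that are pivotal for a school's choice from a given candidate set. Their mechanism, SVDA, resolves such claims at every step of DA. They prove that checking in reported-priority order is optimal under three restrictions: the school and its candidates are fixed, all outstanding claims are valid, and competing procedures check only pivotal claims. They leave the market-wide minimum undetermined.

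Our main result is an approximation guarantee free of all three restrictions. We ask a procedure to recover the final matching, though not the tentative holdings that lead to it. The benchmark is the smallest number $C$ of checks that would establish this matching in hindsight, starting with nothing verified. Let $q$ be the smallest capacity and $f$ the number of invalid claims. For each integer $\lambda\ge2$, \emph{budgeted verification} runs in polynomial time and makes at most
\[
 \Bigl(1+\frac1q\Bigr)\Bigl(\frac{\lambda}{\lambda-1}+2\lambda f\Bigr)\,C
\]
checks (Theorem~\ref{thm:main}). The difficulty is that one false claim can turn a matching that is expensive to confirm into one that is cheap to confirm. The procedure therefore enlarges its budget only after its checks have proved a corresponding lower bound on $C$.

We also determine $C$ when all claims are valid, as they are under truthful reporting. An assigned student must be checked if losing her claim would put her below the best rejected applicant. The rest of the cost is the least number of schools at which that applicant must be checked to break all cycles in an explicit graph. Checking her at every school costs at most $(1+1/q)C$ in total, and at most one check per seat plus one per school. With $m$ one-seat schools, SVDA can need $m^2$ checks where $2m$ suffice.

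Finally, we examine whether the guarantee can be improved. The factor $1+1/q$ is optimal in deterministic polynomial time, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. The worst-case ratio must grow linearly in $f$, even with randomization and unlimited computation. For deterministic procedures, false claims cannot be paid for by an additive term alone, and a ratio of $1+\varepsilon$ with valid claims can force a ratio of order $1/\varepsilon$ with two invalid ones.

Section~\ref{sec:model} presents the model. Section~\ref{sec:which} identifies the checks that determine the matching, and Section~\ref{sec:procedure} proves the main theorem. Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:discussion} concludes.

\subsection{Related literature}

The model and the incentive theorem that we invoke are due to BEKP. Our analysis uses the cutoff description of stable matchings \citep{AL} and the classical fact that a stable matching is student-optimal exactly when it admits no improvement cycle \citep{GI,EE}. \citet{GT} use this structure to certify the DA outcome with few bits when priorities are known. Our counting condition (W3) below is modeled on the overdemanded sets of \citet{DGS}.

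A second literature studies matching with partly known rankings. \citet{RCIL} consider interview minimization. \citet{RCIIL} decide in polynomial time whether one matching is stable and optimal under all refinements of given partial orders. Proposition~\ref{prop:char} is an explicit counterpart of their test for priority claims, and we do not claim tractability of the test as new. \citet{Bampis} show that DA minimizes comparison queries when nothing is known about the receiving side's rankings. For the opposite extreme stable matching they obtain a tight linear competitive ratio and prove that the offline problem is NP-hard; that problem also turns on breaking cycles. In our setting the reports give upper bounds on priorities, and Example~\ref{ex:path} shows that following DA is then far from optimal.

The reports can also be viewed as untrusted predictions. \citet{Erlebach} study the trade-off between performance under correct and incorrect predictions when querying for a minimum spanning tree, and the parameter $\lambda$ governs a trade-off of the same kind. Geometrically growing budgets are a standard device in competitive analysis. The new ingredient is a family of partial certificates of every size, each of which proves a lower bound on the cost of the true matching once its claims pass (Lemmas~\ref{lem:witness} and~\ref{lem:chain}).

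\section{Model and Hindsight Benchmark}\label{sec:model}

There are $n$ students and $m$ schools. School $s$ has $q_s\ge1$ seats, and $q=\min_s q_s$. Student $i$ submits a strict ranking $P_i$ of the schools and the outside option. She \emph{lists} the schools that she ranks above the outside option. She also submits a tier $c_{is}\in\{0,1,2,\dots\}$ at each school. A pair $(i,s)$ with $c_{is}>0$ is a \emph{claim}. Only the order of the tiers matters, so we take $c_{is}\le n$. A market is \emph{binary} if all claims are for tier $1$. Reports are held fixed until Subsection~\ref{sec:incentives}.

\subsection{Scores and cutoffs}

We represent the baseline order at $s$ by distinct scores $b_{is}\in\{1,\dots,n\}$, with larger scores ranked higher. A \emph{profile} $x$ assigns $1$ (valid) or $0$ (invalid) to each claim. Write $f(x)$ for the number of invalid claims and $\one$ for the profile with none. At $x$, school $s$ ranks students by
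\[
 \sigma_{is}(x)=
 \begin{cases}
 b_{is}+n\,c_{is}&\text{if $(i,s)$ is a valid claim},\\
 b_{is}&\text{otherwise}.
 \end{cases}
\]
This is the priority order of BEKP. A score exceeds $n$ exactly when it comes from a valid claim. Scores of different students at a school are distinct modulo $n$.

A matching is \emph{stable} at $x$ if it assigns students only to listed schools and no student prefers a school that has a vacancy or a lower-scoring assignee. Let $\mu^x$ be the DA outcome at $x$. It is stable, and every student weakly prefers it to every other stable matching \citep{GS}. The same outcome results when applications are processed one at a time in any order \citep{MW,DF}.

For a matching $\mu$, let $D_s(\mu)=\{i:s\mathrel{P_i}\mu(i)\}$. Thus $D_s(\mu^x)$ consists of the students whom $s$ rejects during DA. If this set is nonempty, then $s$ is full. We call its highest-scoring member the \emph{runner-up} $d_s(x)$, and we call her score the \emph{cutoff} $\tau_s(x)$. Otherwise $\tau_s(x)=0$. Stability gives
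\begin{equation}\label{eq:cutoff}
 \mu^x(i)=s\ \Rightarrow\ \sigma_{is}(x)>\tau_s(x),
 \qquad
 s\mathrel{P_i}\mu^x(i)\ \Rightarrow\ \sigma_{is}(x)\le\tau_s(x).
\end{equation}

\subsection{Procedures and certificates}

A \emph{procedure} starts with all claims unresolved and checks them adaptively. Each check reveals one coordinate of $x$. The procedure is \emph{exact} if it returns $\mu^x$ for every $x$, and $V(x)$ denotes its number of checks. Procedures are deterministic unless stated otherwise. A \emph{completion} is a profile consistent with the checks made so far, and the \emph{optimistic completion} treats all unresolved claims as valid.

\begin{definition}
A set $Z$ of claims is a \emph{certificate at $x$} if $\mu^z=\mu^x$ for every profile $z$ that agrees with $x$ on $Z$. Let $C(x)$ be the smallest size of a certificate at $x$.
\end{definition}

The claims that an exact procedure checks at $x$ form a certificate, so $V(x)\ge C(x)$. For any given $x$, some exact procedure attains equality: it checks a smallest certificate at $x$, and checks everything else if a result differs from $x$. Hence $C(x)$ is the minimum over all exact procedures.

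\subsection{An illustrative example}

SVDA makes a tentative choice only when all completions agree on that choice. This requirement can be expensive.

\begin{example}\label{ex:path}
Take $m\ge2$ one-seat schools and $m+1$ students. Everyone lists every school and has a valid tier-$1$ claim there. For $t=1,\dots,m(m+1)$, let pair $t$ consist of student $t\bmod(m+1)$ and school $t\bmod m$. Every student--school pair occurs once. Students prefer pairs with smaller numbers, and baseline orders favor pairs with larger numbers.

The first round of DA consists of pairs $1,\dots,m+1$. Each pair $t>m$ displaces pair $t-m$, whose student next applies through pair $t+1$ if it exists. So all pairs are reached. SVDA must check pair $t>m$ before holding it, because the choice would be reversed if this claim alone were invalid. It therefore makes at least $m^2$ checks under every audit order. By Theorem~\ref{thm:main}(b), $2m$ checks determine the final matching.
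\end{example}

\section{Which Checks Determine the Matching?}\label{sec:which}

For a profile $x$, define
\begin{align*}
 N(x)&=\{(i,s):\mu^x(i)=s\text{ and }b_{is}<\tau_s(x)\},\\
 M(x)&=N(x)\cup\{(d_s(x),s):\tau_s(x)>n\},
\end{align*}
and let $W(x)=|M(x)|$. The set $N(x)$ records the assignees who need their claims to clear the cutoff, and $M(x)$ adds the valid claims of runners-up. Every pair in $M(x)$ is a valid claim at $x$.

\begin{lemma}\label{lem:necessary}
Every certificate at $x$ contains $N(x)$. Moreover,
\[
 W(x)\le\min\Bigl\{\Bigl(1+\frac1q\Bigr)C(x),\ \ C(x)+m,\ \ \sum_s(q_s+1)\Bigr\}.
\]
\end{lemma}

\begin{proof}
If a claim $(i,s)\in N(x)$ is made invalid, then $d_s(x)$ outranks $i$ at $s$, and $\mu^x$ is no longer stable. Every certificate must therefore contain this claim, and $|N(x)|\le C(x)$. If $\tau_s(x)>n$, all $q_s$ assignees of $s$ appear in $N(x)$. The set $M(x)$ adds one claim at each such school and none elsewhere. The three bounds follow.
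\end{proof}

\subsection{Witnesses}

We next describe evidence that the cutoffs are at least as high as a given vector.

\begin{definition}
A \emph{witness at $x$} is a pair $(t,H)$ that gives each school $s$ an integer threshold $t_s\ge0$ and a set $H_s$ of students who list $s$. We require $H_s=\emptyset$ if $t_s=0$, $|H_s|=q_s+1$ if $t_s>0$, and the following.
\begin{enumerate}[label=(W\arabic*),leftmargin=4em]
\item $\sigma_{is}(x)\ge t_s$ whenever $i\in H_s$.
\item $\sigma_{ir}(x)\le t_r$ whenever $i\in H_s$ and $r\mathrel{P_i}s$.
\item $\bigl|\bigcup_{s\in Y}H_s\bigr|>\sum_{s\in Y}q_s$ for every nonempty set $Y$ of schools with positive thresholds.
\end{enumerate}
Its \emph{support} is $\{(i,s):i\in H_s,\ b_{is}<t_s\}$, and its \emph{size} is the cardinality of the support.
\end{definition}

By (W1), the support consists of valid claims. These are the only claims on which (W1) relies, and lowering scores preserves (W2). Consequently,
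\begin{equation}\label{eq:transfer}
 \text{a witness at $y$ is a witness at every $x\le y$ at which its support is valid.}
\end{equation}

A witness may involve students who end up at other schools. Nevertheless, its size never exceeds $W(x)$.

\begin{lemma}\label{lem:witness}
If $(t,H)$ is a witness at $x$, then $t\le\tau(x)$ and the size of the witness is at most $W(x)$.
\end{lemma}

\begin{proof}
We suppress $x$. Suppose $Y=\{s:t_s>\tau_s\}$ is nonempty, and take $s\in Y$ and $i\in H_s$. By (W1), $\sigma_{is}>\tau_s$. By \eqref{eq:cutoff}, student $i$ is assigned to $s$ or to a school $r$ that she prefers. In the second case, \eqref{eq:cutoff} and (W2) give $\tau_r<\sigma_{ir}\le t_r$, so $r\in Y$. Thus every student in $\bigcup_{s\in Y}H_s$ has a seat in $Y$. This contradicts (W3), and hence $t\le\tau$.

Now compare the support with $M$ at a school $s$. If $\tau_s>n$, then $M$ has $q_s+1$ claims at $s$, and the support has at most that many. Suppose instead that $\tau_s\le n$, and let $(i,s)$ belong to the support. The claim is valid, so $\sigma_{is}>n\ge\tau_s$, and $i$ is assigned to $s$ or to a preferred school. At every preferred school $r$ we have $\sigma_{ir}\le t_r\le\tau_r$, so she is assigned to $s$. Since $b_{is}<t_s\le\tau_s$, the claim belongs to $N$. Summing over schools completes the proof.
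\end{proof}

The next lemma supplies witnesses of all smaller sizes. A single rejection can make many claims relevant at once, so the proof interpolates between consecutive states of DA.

\begin{lemma}\label{lem:chain}
Fix a profile $y$. The thresholds $\tau(y)$, with $H_s=\mu^y(s)\cup\{d_s(y)\}$ when $\tau_s(y)>0$, form a witness at $y$ with support $M(y)$. For each integer $k$ with $0\le k\le W(y)$, a witness at $y$ of size exactly $k$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Run DA at $y$ one application at a time. After each application has been processed, let $t_s$ be the highest score that $s$ has rejected so far. Let $H_s$ consist of the student with that score and the $q_s$ students held by $s$. If $s$ has rejected nobody, put $t_s=0$ and $H_s=\emptyset$.

Each such pair is a witness. Condition (W1) holds because held students outrank rejected ones. Condition (W2) holds because a student in $H_s$ was rejected by every preferred school before she applied to $s$.

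For (W3), the schools in $Y$ hold $\sum_{s\in Y}q_s$ distinct students, so one further student is needed. Choose the school $s\in Y$ whose threshold rose most recently, and let $i\in H_s$ be the student whose rejection raised it. Suppose $i$ is now held by some $r\in Y$. She applied to $r$ after that rejection, when $t_r$ was already positive and $r$ was full. Her acceptance displaced a held student and raised $t_r$, contrary to the choice of $s$. Hence $i$ is the further student.

The first witness in this sequence has size $0$. The last is the one in the statement, and its support is $M(y)$ by definition.

Now suppose an application to $s$ changes $(t,H)$ to a different pair $(t',H')$. Only the entries at $s$ change, and $t'_s>t_s$. For $u=\max\{t_s,1\},\dots,t'_s$, insert the pair with sets $H'$, threshold $u$ at $s$, and the other thresholds unchanged. It satisfies (W1) because $u\le t'_s$. It satisfies (W3) because $H'$ does. It satisfies (W2) because $u\ge t_s$ and every rejection needed for (W2) took place before the current application.

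Along the refined sequence, the size rises by at most one at each step. Indeed, if $t_s=0$, the first inserted pair has threshold $1$ and no support at $s$. If $t_s>0$, the first inserted pair keeps the threshold, and only the applicant can belong to $H'_s\setminus H_s$. Each later step raises the threshold by one, which adds at most one claim because baseline scores are distinct. Every size from $0$ to $W(y)$ therefore occurs. There are at most $nm$ applications and scores are at most $n(n+1)$, so the sequence has polynomial length.
\end{proof}

\subsection{A stopping criterion for the market}

Suppose $\mu$ is stable at $z$. Define a directed graph $G(\mu,z)$ on the schools as follows. If $D_s(\mu)$ is nonempty and its highest-scoring member $j$ at $z$ is matched, draw an arc from $s$ to $\mu(j)$. The following is the classical improvement-cycle criterion \citep{GI,EE}. We include a proof because witnesses give a short one.

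\begin{lemma}\label{lem:cycle}
If $\mu$ is stable at $z$, then $\mu=\mu^z$ if and only if $G(\mu,z)$ is acyclic.
\end{lemma}

\begin{proof}
When $D_s(\mu)\ne\emptyset$, let $t_s$ be the highest score in this set, and let $H_s$ consist of $\mu(s)$ and the student with that score. Otherwise put $t_s=0$ and $H_s=\emptyset$. Stability gives (W1), and (W2) holds by construction. Condition (W3) fails for $Y$ exactly when every school in $Y$ has an arc into $Y$. Thus $(t,H)$ is a witness if and only if the graph is acyclic.

If $\mu=\mu^z$, the pair is a witness by Lemma~\ref{lem:chain}. Conversely, if it is a witness, then $t\le\tau(z)$ by Lemma~\ref{lem:witness}. By \eqref{eq:cutoff}, no member of $D_s(\mu)$ is assigned to $s$ under $\mu^z$. Nobody therefore prefers $\mu^z$ to $\mu$, and student-optimality gives $\mu=\mu^z$.
\end{proof}

Fix the results of some checks. Let $y$ be the optimistic completion, and let $\underline y$ be the completion in which all unresolved claims are invalid. A student $j\in D_s(\mu^y)$ is a \emph{contender} at $s$ if
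\[
 \sigma_{js}(y)\ge\sigma_{ks}(\underline y)\qquad\text{for all }k\in D_s(\mu^y).
\]
The \emph{contender graph} has an arc from $s$ to $\mu^y(j)$ for each matched contender $j$ at $s$. The runner-up $d_s(y)$ is always a contender. If she has no unresolved claim at $s$, she is the only one.

\begin{proposition}\label{prop:char}
All completions yield the same DA matching if and only if every claim in $N(y)$ has been checked and the contender graph is acyclic.
\end{proposition}

\begin{proof}
The first condition is necessary by Lemma~\ref{lem:necessary}, so assume that it holds. Write $\mu=\mu^y$, and let $z$ be any completion. At $z$, members of $D_s(\mu)$ have scores at most $\tau_s(y)$. Assignees of $s$ have scores above $\tau_s(y)$, either through a checked claim in $N(y)$ or through their baseline scores. Hence $\mu$ is stable at $z$.

The highest-scoring member of $D_s(\mu)$ at $z$ is a contender. Thus $G(\mu,z)$ is a subgraph of the contender graph. If the latter is acyclic, Lemma~\ref{lem:cycle} gives $\mu^z=\mu$.

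Conversely, take a simple cycle in the contender graph. At each school $s$ on the cycle, choose a contender $j$ who generates the outgoing arc. Make her claim at $s$ valid if it is unresolved, and make the other unresolved claims at $s$ invalid. She then has the highest score in $D_s(\mu)$. Different schools involve different claims, so these choices extend to a completion $z$. The graph $G(\mu,z)$ contains the cycle, and Lemma~\ref{lem:cycle} gives $\mu^z\ne\mu$.
\end{proof}

\begin{corollary}\label{cor:suffice}
If $x\le y$ and every claim in $M(y)$ is valid at $x$, then $\mu^x=\mu^y$. In particular, $C(y)\le W(y)+f(y)$ for every profile $y$.
\end{corollary}

\begin{proof}
Suppose $M(y)$ and all claims invalid at $y$ have been checked, with the results given by $y$. Then $y$ is the optimistic completion and $x$ is a completion. No runner-up has an unresolved claim at her rejecting school, so the contender graph is $G(\mu^y,y)$. It is acyclic by Lemma~\ref{lem:cycle}, and Proposition~\ref{prop:char} applies.
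\end{proof}

We can now state the market-wide minimum when all claims are valid. Let $\Gamma$ be the contender graph before any check. For a set $X$ of schools, obtain $\Gamma_X$ by deleting every arc that leaves a school $s\in X$, except the arc generated by $d_s(\one)$ if there is one.

\begin{corollary}\label{cor:formula}
$C(\one)=|N(\one)|+\min\{|X|:\Gamma_X\text{ is acyclic}\}$.
\end{corollary}

\begin{proof}
Given $X$, check $N(\one)$ and the claims of the runners-up at schools in $X$. The resulting contender graph is $\Gamma_X$, so Proposition~\ref{prop:char} gives the upper bound.

Conversely, take a certificate at $\one$. Let $X$ consist of the schools $s$ at which it contains the claim of some student rejected by $s$. The certificate has at least $|N(\one)|+|X|$ members. Checking it leaves the contenders outside $X$ unchanged, and each runner-up remains a contender. Its contender graph is acyclic and contains $\Gamma_X$, so $\Gamma_X$ is acyclic.
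\end{proof}

\section{Implementing the Matching with Few Checks}\label{sec:procedure}

Corollary~\ref{cor:suffice} suggests a simple procedure, which we call \emph{direct verification}. Compute the optimistic completion $y$ and check the unresolved claims in $M(y)$. Return $\mu^y$ if all are valid, and otherwise repeat. Its weakness is that $W(y)$ may far exceed the cost of certifying the true matching. The next procedure tests smaller witnesses first.

\begin{definition}\label{def:budget}
Fix an integer $\lambda\ge2$. \emph{Budgeted verification} returns $\mu^{\one}$ at once if $W(\one)=0$. Otherwise it sets the budget $\beta$ to the unique number in $[1,\lambda)$ of the form $W(\one)\lambda^{-j}$ with $j$ a nonnegative integer. It then repeats the following round.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Compute the optimistic completion $y$.
\item If $W(y)\le\beta$, let $Z=M(y)$ and call the round \emph{closing}. Otherwise let $Z$ be the support of a witness at $y$ of size $\lfloor\beta\rfloor$ and call the round \emph{probing}.
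\item Check the unresolved claims in $Z$. The round \emph{succeeds} if all are valid, and \emph{fails} otherwise.
\item After a successful closing round, return $\mu^y$. After a successful probing round, multiply $\beta$ by $\lambda$. After a failed round, leave $\beta$ unchanged.
\end{enumerate}
\end{definition}

\subsection{Global guarantees}

\begin{theorem}\label{thm:main}
Both procedures are exact and run in polynomial time. In every market of Section~\ref{sec:model} and at every profile $x$, the following bounds hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Budgeted verification with parameter $\lambda$ satisfies
\[
 V(x)\le\Bigl(1+\frac1q\Bigr)\Bigl(\frac{\lambda}{\lambda-1}+2\lambda f(x)\Bigr)C(x).
\]
\item Direct verification satisfies $V(x)\le(f(x)+1)\sum_s(q_s+1)$. At $\one$ it uses one batch of at most $\min\{(1+1/q)C(\one),\,C(\one)+m\}$ checks.
\end{enumerate}
\end{theorem}

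\begin{proof}
Write $f=f(x)$ and $W=W(x)$. The optimistic completion always satisfies $x\le y$. By Corollary~\ref{cor:suffice}, any matching returned by either procedure is $\mu^x$. Each failed round reveals a new invalid claim, so at most $f$ rounds fail. Part (b) now follows from Lemma~\ref{lem:necessary}.

For (a), we may assume $W(\one)>0$, since otherwise no check is made. Then $C(\one)>0$ by Lemma~\ref{lem:necessary}. The DA matching is therefore not constant across profiles, and $C(x)\ge1$. Put $A=(1+1/q)C(x)$, so that $A\ge\max\{W,1\}$.

If $f=0$, then $y=\one$ in every round. The closing round has budget $W$, and the earlier budgets, in reverse order, are $W/\lambda,W/\lambda^2,\dots$. Hence $V(x)\le\frac{\lambda}{\lambda-1}A$.

Now let $f\ge1$. By Lemma~\ref{lem:chain}, the set $Z$ in every round is the support of a witness at $y$. If the round succeeds, \eqref{eq:transfer} makes it a witness at $x$. Lemma~\ref{lem:witness} then gives
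\begin{equation}\label{eq:success}
 |Z|\le W\qquad\text{in every successful round.}
\end{equation}
Since $\lfloor\lambda\beta\rfloor\ge\lambda\lfloor\beta\rfloor$, the sizes of successful probing rounds grow by a factor of at least $\lambda$. By \eqref{eq:success}, there are at most $W$ such rounds, and together they cost at most $\frac{\lambda}{\lambda-1}W$. The procedure thus stops within $f+W+1$ rounds, each of which takes polynomial time. Its last round costs at most $W$, again by \eqref{eq:success}.

The budget starts below $\lambda$ and is multiplied only when $\lfloor\beta\rfloor\le W$. Hence $\beta<\lambda(W+1)$ throughout, and a failed round costs at most $\lambda(W+1)-1$. Adding the three contributions gives
\begin{align*}
 V(x)&\le\frac{\lambda}{\lambda-1}W+W+f(\lambda W+\lambda-1)\\
 &\le\frac{\lambda}{\lambda-1}A+\lambda fA+(A+\lambda f-1).
\end{align*}
The last bracket is at most $\lambda fA$, because $(A-1)(\lambda f-1)\ge0$.
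\end{proof}

With $\lambda=2$, the ratio is at most $4+8f(x)$ in every market. With large capacities and large $\lambda$, the ratio at $\one$ approaches one.

Direct verification can also be compared with the simulations in BEKP's Table~1. Their baseline markets have $50$ schools and only valid claims. On average, reported-priority SVDA makes $999.8$ checks, and assigned students hold $802.5$ claims at their assigned schools. Direct verification checks a subset of the latter and at most one further claim per school. Its average on those markets is therefore at most $852.5$, more than $14$ percent below SVDA. Unlike checking assignees alone, it remains exact when claims are false.

\subsection{Incentives}\label{sec:incentives}

Suppose each student has a true tier at each school, a claim is valid exactly when it states that tier, and students care only about their assignments. BEKP prove that SVDA returns the fully verified DA matching and that truthful reporting of preferences and tiers is weakly dominant under it (their Theorem~5.5).

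\begin{corollary}
Under these assumptions, truthful reporting of preferences and tiers is weakly dominant under both direct and budgeted verification.
\end{corollary}

\begin{proof}
Both procedures are exact, so they give the same assignments as SVDA for all reports and all true tiers.
\end{proof}

Truthful reports generate the profile $\one$. Corollary~\ref{cor:formula} therefore gives the minimum number of checks on the truthful path.

\section{Limits of Exact Verification}\label{sec:limits}

\subsection{The capacity factor}

A \emph{feedback vertex set} of a directed graph is a set of vertices meeting every cycle. Finding its minimum size is NP-hard \citep{Karp}. Assuming the Unique Games Conjecture \citep{Khot}, \citet[Theorem~1.1]{Svensson} implies the following for every $\delta\in(0,1/2)$: it is NP-hard to distinguish $m$-vertex graphs in which this minimum is at most $\delta m$ from those in which it is at least $(1-\delta)m$. Loops may be excluded after adjusting $\delta$, since a looped vertex lies in every feedback vertex set and can be removed. A recent preprint states unconditional hardness for every constant factor \citep{OpenAI}. We need the particular gap just described and so retain the hypothesis.

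\begin{proposition}\label{prop:hard}
Fix $q\ge1$ and consider binary markets in which every school has $q$ seats. Computing $C(\one)$ is NP-hard. If the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$, no polynomial-time exact procedure guarantees $V(\one)\le\rho\,C(\one)$ for a constant $\rho<1+1/q$.
\end{proposition}

\begin{proof}
Take a loopless directed graph with $m$ vertices and minimum feedback vertex set size $\varphi$. Create a school for each vertex $s$, together with $q$ students of its own. One of them lists all schools $r$ with an arc $r\to s$, followed by $s$. The others list only $s$. Add an outsider who lists every school. Everyone claims tier $1$ at each listed school. Each baseline order begins with the school's own students, followed by the outsider.

Assigning students to their own schools and leaving the outsider unmatched is stable at $\one$. The outsider has the highest score among those who prefer any given school, so Lemma~\ref{lem:cycle} identifies this matching as $\mu^{\one}$. All cutoffs exceed $n$, and $|N(\one)|=qm$. Before any check, every rejected student is a contender. Thus $\Gamma$ is the given graph, and $\Gamma_X$ deletes all arcs leaving $X$. Corollary~\ref{cor:formula} gives $C(\one)=qm+\varphi$, which proves the first assertion.

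Given $\rho<1+1/q$, choose $\delta$ with $\rho(q+\delta)<q+1-\delta$. A procedure with ratio $\rho$ makes at most $\rho(q+\delta)m$ checks at $\one$ if $\varphi\le\delta m$. It makes at least $(q+1-\delta)m$ if $\varphi\ge(1-\delta)m$. Counting its checks would distinguish the two cases.
\end{proof}

\subsection{The cost of invalid claims}

The remaining results place no limit on computation. The first shows that the order $f+1$ in Theorem~\ref{thm:main}(a) is optimal in the worst case over markets.

\begin{proposition}\label{prop:linear}
For every $f\ge1$, there is a binary market with two one-seat schools in which every exact procedure has a profile $x$ with $f(x)=f$, $C(x)=2$, and $V(x)\ge f+2$. Every lottery over exact procedures makes at least $(f+4)/2$ expected checks at some profile with $f(x)=f$ and $C(x)=2$.
\end{proposition}

\begin{proof}
Call the schools $r$ and $s$. Student $1$ lists $r,s$, and student $2$ lists $s,r$. There are also $f+1$ outsiders who list only $s$. Student $1$ and the outsiders claim tier $1$ at $s$. The baseline order at $s$ begins $1,2$, and the order at $r$ begins $2,1$.

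If all outsiders' claims are invalid, students $1$ and $2$ receive their first choices. If some outsider's claim is valid, student $2$ is rejected by $s$ and takes $r$. Student $1$ then obtains $s$ if and only if her claim is valid. Let $x^k$ be the profile in which only student $1$ and outsider $k$ have valid claims. These two claims form a certificate at $x^k$, and each belongs to every certificate. Thus $C(x^k)=2$.

When only student $1$ has a valid claim, an exact procedure must check all outsiders. Suppose outsider $k$ is the $p$th of them to be checked. At $x^k$, the procedure sees the same results until it reaches her. It must also check student $1$, so $V(x^k)\ge p+1$. The largest of these bounds is $f+2$. Their average is $(f+4)/2$, which also gives the statement about lotteries.
\end{proof}

In this market the wasted checks all concern invalid claims. One might therefore hope for a bound of the form $\alpha\,C(x)+f(x)$. The next result rules this out, even if the additive term is an arbitrary function of $f(x)$.

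\begin{proposition}\label{prop:additive}
Let $r\ge1$ be an integer, let $L=2^r$, and let $k\ge2L^2$ be a multiple of $4$. There is a binary market in which every exact procedure has a profile $x$ with
\[
 f(x)\le2L^2,\qquad C(x)\le3k,\qquad V(x)\ge(r+1)k/4.
\]
Hence, for any constant $\alpha$ and function $g$, no exact procedure satisfies $V(x)\le\alpha\,C(x)+g(f(x))$ in all markets and at all profiles.
\end{proposition}

\begin{proof}
There are $k$ one-seat schools, called \emph{columns}, and two schools $A$ and $B$ with $L(k+1)$ seats each. Nobody makes a claim at $A$ or $B$. The students are as follows.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Each column $s$ has a resident, who lists $s,B$, makes no claim, and has the top baseline score at $s$.
\item A queue consists of $e_{j1},\dots,e_{jk},h_j$ for $j=1,\dots,L$, in this order. Student $e_{js}$ lists $A,s,B$. Student $h_j$ lists $A$ and then all columns. They claim tier $1$ at each listed column, and these claims have \emph{level} $j$. Baseline scores at column $s$ increase along $h_1,e_{1s},h_2,e_{2s},\dots,h_L,e_{Ls}$.
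\item There are $L(k+1)$ relay students who list $B,A$, and one starter who lists only $A$.
\end{enumerate}
At $A$, the queued students have the lowest scores, increasing along the queue. At $B$, the relay students have the lowest scores.

Let everyone except the starter apply first. All are held. The starter then releases the first queued student from $A$. While the queue is nonempty, each further application to $B$ displaces a relay student, who releases the next queued student.

For $1\le j\le\ell\le L$, say that a profile has \emph{type} $[j,\ell]$ if there are distinct \emph{frozen} columns $s_1,\dots,s_{j-1}$ with two properties. First, all claims at the other columns are valid. Second, the invalid claims of level at most $\ell$ at $s_a$ are exactly the claim of $e_{as_a}$ and all claims of levels $a+1,\dots,\ell$. Such a profile has $f(x)\le2L^2$. Since $M(x)$ has at most two claims per column, Corollary~\ref{cor:suffice} gives $C(x)\le2k+2L^2\le3k$.

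We trace DA at a profile of type $[j,\ell]$. By induction on $a\le j$, when $e_{a1}$ is released, column $s_{a'}$ holds $h_{a'}$ for each $a'<a$. Every other column $s$ holds $e_{a-1,s}$, or its resident if $a=1$. Indeed, student $e_{as}$ displaces the holder of $s$ if her claim is valid and is rejected otherwise. In either case one student applies to $B$, and the queue advances. Student $h_a$ is rejected by $s_1,\dots,s_{a-1}$, where her claims are invalid, and by each column $s$ that holds $e_{as}$. If $a<j$, she takes $s_a$ and sends its holder to $B$, which completes the induction step. If $a=j$, every column rejects her and DA ends.

Each unfrozen column $s$ ends with $e_{js}$ and has rejected its resident. Hence $(e_{js},s)\in N(x)$. An exact procedure must therefore check at least $k-L+1>k/2$ claims of level $j$.

We now describe an adversary. It keeps an interval $J=[j,\ell]$ and a profile of type $J$ that agrees with all earlier answers, and it answers according to this profile. Initially $J=[1,L]$ and the profile is $\one$. A phase begins with at most $k/4$ checked claims whose levels lie in $J$, and ends when there are $k/2$. By the preceding paragraph, the procedure cannot stop during a phase.

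If $J$ contains more than one level at the end of a phase, the adversary replaces it by a half that contains at most $k/4$ checked claims. If this is the lower half, the profile already has the required type. Suppose it is the upper half $[j',\ell]$. At least $k/2-(j-1)\ge j'-j$ unfrozen columns have no checked claim with level in $[j,\ell]$. Choose $s_j,\dots,s_{j'-1}$ among them, and invalidate the claims required for type $[j',\ell]$. These claims have levels in $[j,\ell]$ and are unchecked, so all earlier answers remain correct.

There are $r+1$ phases, each with at least $k/4$ new checks. The adversary's last profile satisfies the three inequalities. For the final assertion, choose $r$ with $(r+1)/4>3\alpha$ and let $k$ grow.
\end{proof}

\subsection{The trade-off between valid and invalid profiles}

Increasing $\lambda$ improves Theorem~\ref{thm:main}(a) at $\one$ and weakens it elsewhere. Near the optimum at $\one$, a trade-off of this order is unavoidable.

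\begin{proposition}\label{prop:tradeoff}
Let $0<\varepsilon\le1/32$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some exact procedure, not required to run in polynomial time, has $V(\one)\le(1+\varepsilon)C(\one)$ and $V(x)=O(f(x)/\varepsilon)\,C(x)$ for all $x\ne\one$, in every market.
\item There is a binary market with one-seat schools in which every exact procedure with $V(\one)\le(1+\varepsilon)C(\one)$ has a profile $x$ with $f(x)=2$ and $V(x)\ge C(x)/(64\varepsilon)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), use budgeted verification with $\lambda=1+\lceil2/\varepsilon\rceil$. In a closing round with $y=\one$, let $Z$ be a smallest certificate at $\one$. The procedure remains exact, and $|Z|=C(\one)\le W(\one)\le\beta$. Since $W(\one)\le2C(\one)$, we obtain
\[
 V(\one)\le C(\one)+\frac{W(\one)}{\lambda-1}\le(1+\varepsilon)C(\one).
\]
For $x\ne\one$, the proof of Theorem~\ref{thm:main} applies with the last round charged at the rate of a failed round. This gives $V(x)=O(\lambda f(x))\,C(x)$.

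For (b), let $k=\lfloor1/(8\varepsilon)\rfloor\ge4$. There are schools $g_a$ and $s_{ap}$ for $a,p\in\{1,\dots,k\}$. The students and their lists are
\begin{align*}
 v_a&:\ g_{a-1},\,g_a,\,s_{a1}\quad(a\le k), & v_{k+1}&:\ g_k,\,g_1,\\
 w_{ap}&:\ s_{ap},\,s_{a,p+1}\quad(p<k), & w_{ak}&:\ s_{ak},\,g_{a+1},
\end{align*}
where $g_0$ and $g_{k+1}$ are omitted. The resident of $g_a$ is $v_{a+1}$, and the resident of $s_{ap}$ is $w_{ap}$. A resident has the top baseline score at her school and makes no claim there. Every other listed pair is a tier-$1$ claim. Of the two claimants at $g_a$, student $v_a$ has the lower baseline score.

At $\one$, let the residents apply first. Students $v_1,\dots,v_k$ then take $g_1,\dots,g_k$ in turn, and $v_{k+1}$ displaces $v_1$. This starts a chain through $s_{11},\dots,s_{1k}$, after which $w_{1k}$ displaces $v_2$. The process continues in this way until $w_{kk}$ is left unmatched. Every school ends with a claimant and has rejected its resident. Thus $N(\one)$ has $k^2+k$ members. It contains the unique claim at each $s_{ap}$ and none of the claims $(v_a,g_a)$.

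Order the schools as $g_1,s_{11},\dots,s_{1k},g_2,s_{21},\dots,s_{kk}$. Every matched student rejected by a school ends at a later school, except for $v_{k+1}$ at $g_k$. The runner-up at $g_k$ is $v_k$. Hence $\Gamma_{\{g_k\}}$ is acyclic, and $C(\one)\le k^2+k+1\le2k^2$ by Corollary~\ref{cor:formula}.

At $\one$, the procedure therefore checks at most $1+2\varepsilon k^2\le k/2$ claims outside $N(\one)$. For at least $k/2$ indices $a$, it never checks $(v_a,g_a)$. It does check the claims at all schools $s_{ap}$ with these indices, of which there are at least $k^2/2$. Let the last of them to be checked be the claim at $s_{ap}$. Let $x$ make this claim and $(v_a,g_a)$ invalid, and leave all others valid. The procedure cannot distinguish $x$ from $\one$ before that check, so $V(x)\ge k^2/2$.

At $x$, student $v_a$ is rejected on arrival at $g_a$. Her chain stops at $s_{ap}$, where the claimant is rejected and has no school left. This run of DA depends on only $a+p\le2k$ claims, so these claims form a certificate. As the matching is not constant across profiles, $1\le C(x)\le2k$. Thus $V(x)/C(x)\ge k/4\ge1/(64\varepsilon)$.
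\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

\subsection{Scope of the results}

Our procedures recover the final matching only. An authority that must justify every tentative holding needs the stronger guarantee of SVDA, and Example~\ref{ex:path} shows what that guarantee can cost.

The multiplicative bounds use unit costs, demotion to baseline priority, and the assumption that no claim is verified in advance. Together these allow the check of a runner-up to be charged to the $q_s$ assignees above her. Proposition~\ref{prop:char} holds after any sequence of checks, but it relies on claims at different schools being logically independent. Shared documents, fallback tiers, and reserves are not covered.

The bound in Theorem~\ref{thm:main}(a) is informative mainly when few claims are false. Its order is optimal in the worst case, but the market in Proposition~\ref{prop:linear} has $C(x)=2$. When $C(x)$ is much larger than $f(x)$, our results place the best deterministic ratio between orders $\log f$ and $f$. We do not close this gap.

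\subsection{Conclusion}

Confirming the DA matching requires checking the assignees who depend on their claims and ruling out cycles among rejected applicants. On the truthful path, the second task takes at most one further check per school. When some claims are false, witnesses let the authority raise its effort only as far as the true matching warrants. The resulting procedure keeps the assignment and incentives of full verification, and its ratio to the hindsight minimum has the best possible worst-case order in the number of false claims.

\end{document}
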